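# The Exact Worst-Case Loss of Dynamic Reverse Water-Filling in the Gaussian Sequential Rate-Distortion Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stavrou, Tanaka and Tatikonda showed that dynamic reverse water-filling does not attain the sequential rate-distortion (SRD) function of a vector Gauss-Markov source. We determine how much it can lose. For $p$-dimensional sources under mean-squared error, the worst-case long-run loss per time step is exactly $\max_{1\le k\le p}\frac k2\log\frac pk$, which is less than $0.266$ bit per dimension. This covers all distortion levels and all dynamics, including unstable and time-varying ones. No design that is ignorant of the future dynamics has a smaller worst-case loss. We also find the exact loss for distortion weights of any rank, and for sources of bounded correlation. Finally, we show that previewing the model for $\ell$ steps has, up to rounding, the same effect on the minimax loss as dividing the state dimension by $\ell+1$.

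**Index Terms**—Sequential rate-distortion function, Gauss-Markov process, reverse water-filling, minimax loss, preview.

## I. Introduction

The SRD function of Tatikonda, Sahai and Mitter [1], which goes back to Gorbunov and Pinsker [2], is the least information rate at which a source can be reproduced causally with a prescribed accuracy. It is a standard lower bound on the data rate needed for zero-delay coding and for control over a channel.

For vector Gauss-Markov sources, [1] proposed to evaluate it by applying reverse water-filling to the prediction error at each step. Stavrou, Tanaka and Tatikonda [3] refuted this with a two-dimensional counterexample. They also showed that the asymptotic SRD function is the value of a semidefinite program (SDP).

The refuted recursion still yields an admissible test channel. It costs one eigendecomposition per step and, unlike the finite-horizon SDP, it uses no knowledge of the future dynamics. In this note we ask how far from optimal it can be, and whether any design with the same knowledge can do better.

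### A. Related Literature

Tanaka *et al.* [4] reduced the finite-horizon problem to an SDP. Kostina and Hassibi [5, Remark 2] observed numerically that step-by-step water-filling is suboptimal, and gave analytical lower bounds that are tight at low distortion. Stavrou *et al.* [6], [7] and Stavrou and Skoglund [8] derived other water-filling algorithms from the optimality conditions of the full problem. These are exact under structural assumptions on the model. To our knowledge, no source-independent bound on the loss of the recursion in [1] has been given.

Constant-gap results exist for other test channels. Additive white Gaussian noise is within half a bit per dimension of the classical rate-distortion function [9]. Derpich and Østergaard [10] refined such bounds for causal reproduction of scalar stationary sources. Zamir and Erez [11] showed that a white input loses at most $1/(2e)$ nats per sample on a colored Gaussian channel. We meet the same constant, through a similar elementary maximization. Our main task is to reduce a dynamic problem with noncommuting covariances to that maximization.

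Greedy measurement of a static signal is studied in [12]. Guarantees of order $1/\ell$ under $\ell$ steps of preview are familiar in online optimization, with constants that depend on the cost functions [13].

### B. Contributions

First, we find the exact worst-case loss of dynamic reverse water-filling for every horizon, state dimension and rank of the distortion weight. We prove that the recursion is minimax optimal among all designs without preview, Gaussian or not.

Second, we find the exact worst-case long-run loss as a function of the correlation between consecutive samples.

Third, we give a design for any finite preview, together with a converse that matches it up to rounding.

Section II states the problem and Section III collects known facts. Section IV contains the results and Section V concludes. Proofs are in the appendices.

**Notation.** Logarithms are natural, and $a^+=\max\{a,0\}$. Random vectors are bold, and $\mathbf x^t=(\mathbf x_0,\dots,\mathbf x_t)$. We write $\preceq$ for the semidefinite order, $\|B\|$ for the spectral norm, and $\|x\|_\Theta^2=x^{\mathsf T}\Theta x$. The number of positive eigenvalues of a symmetric matrix $X$ is $n_+(X)$.

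## II. Problem Formulation

An *instance* consists of a source
$$\mathbf x_{t+1}=A_t\mathbf x_t+\mathbf w_t,\qquad t=0,\dots,n-1,\tag{1}$$
together with weights $\Theta_t\succeq0$ and distortion levels $D_t>0$. The vectors $\mathbf x_0\sim\mathcal N(0,S_0)$ and $\mathbf w_t\sim\mathcal N(0,W_t)$ are independent, with $S_0\succ0$ and $W_t\succ0$.

For $1\le q\le p$, let $\mathfrak M_n(p,q)$ be the class of instances with $\mathbf x_t\in\mathbb R^p$ and $\operatorname{rank}\Theta_t\le q$ for all $t$. Ordinary mean-squared error has $q=p$. Weights of lower rank arise in linear-quadratic control, where the rank is at most the number of inputs.

The finite-time SRD function is
$$R^{\rm SRD}_{0,n}=\inf\Big\{\tfrac1{n+1}I(\mathbf x^n;\mathbf y^n):\ \mathbb E\|\mathbf x_t-\mathbf y_t\|^2_{\Theta_t}\le D_t,\ 0\le t\le n\Big\},\tag{2}$$
where the infimum is over causal kernels $\mathbf P(dy_t|y^{t-1},x^t)$.

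### A. Dynamic reverse water-filling

Given $S_s\succ0$, call a sequence $P=(P_s,\dots,P_u)$ *feasible* if
$$0\prec P_t\preceq S_t,\qquad \operatorname{tr}(\Theta_tP_t)\le D_t,\qquad\text{where } S_{t+1}=A_tP_tA_t^{\mathsf T}+W_t.\tag{3}$$
Its cost is
$$C_{s,u}(P)=\frac12\sum_{t=s}^u\log\frac{\det S_t}{\det P_t}.\tag{4}$$
Here $S_t$ and $P_t$ are the prediction and filtering error covariances of a test channel; see Lemma 1.

*Dynamic reverse water-filling* chooses, for $t=0,1,\dots$ in turn, the unique $P_t$ that maximizes $\det P_t$ subject to (3). For $\Theta_t=I$, this truncates the eigenvalues of $S_t$ at a common water level, as in [1, eq. (15)]. We denote the resulting rate by $R^{\rm WF}_{0,n}=C_{0,n}(P)/(n+1)$.

### B. Designs with limited preview

Fix $n,p,q$ and an integer $\ell\ge0$. A *design with preview $\ell$* assigns to every instance in $\mathfrak M_n(p,q)$ causal kernels that meet the constraints in (2). Its kernel at time $t$ may depend on the instance only through
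$$S_0,\qquad (A_s,W_s)_{s<t+\ell},\qquad (\Theta_s,D_s)_{s\le t+\ell}.$$
Thus the design knows the law of $\mathbf x^{t+\ell}$, but it sees no future samples. The kernels need not be linear or Gaussian. The *minimax loss* is
$$\Delta_n(p,q,\ell)=\inf_{\text{designs}}\ \sup_{\mathfrak M_n(p,q)}\Big[\tfrac1{n+1}I(\mathbf x^n;\mathbf y^n)-R^{\rm SRD}_{0,n}\Big].\tag{5}$$
Dynamic reverse water-filling is a design with preview $0$.

## III. Prior Work on the SRD Function of Gauss-Markov Sources

### A. Structural results

The first lemma is the sensor-estimator separation principle of [1], [4], in the form that we need.

**Lemma 1.**

(a) Let $\mathbf y^n$ be random vectors such that $\mathbf w_t$ is independent of $(\mathbf x^t,\mathbf y^t)$ for each $t$. Put $P_t=\mathbb E\operatorname{Cov}(\mathbf x_t|\mathbf y^t)$ and define $S_t$ by (3). Then $P_t\preceq S_t$ and $I(\mathbf x^n;\mathbf y^n)\ge C_{0,n}(P)$, where the cost is infinite if some $P_t$ is singular.

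(b) Let $P$ be feasible. Put $\mathbf z_t=(P_t^{-1}-S_t^{-1})^{1/2}\mathbf x_t+\mathbf v_t$, with independent noises $\mathbf v_t\sim\mathcal N(0,I)$, and $\mathbf y_t=\mathbb E(\mathbf x_t|\mathbf z^t)$. Then $\mathbf x_t-\mathbf y_t$ has covariance $P_t$, and $I(\mathbf x^n;\mathbf y^n)=I(\mathbf x^n;\mathbf z^n)=C_{0,n}(P)$.

*Proof.* See Appendix A. ∎

Hence $(n+1)R^{\rm SRD}_{0,n}$ is the least cost of a feasible sequence. As in [3], [4], the determinant lemma gives
$$\begin{aligned}C_{s,u}(P)&=G(P)-\tfrac12\log\det P_u,\\ G(P)&=\tfrac12\log\det S_s+\tfrac12\sum_{t=s}^{u-1}\big[\log\det W_t+\log\det(P_t^{-1}+A_t^{\mathsf T}W_t^{-1}A_t)\big].\end{aligned}\tag{6}$$
The function $G$ is convex [4, Sec. IV-A] and is nonincreasing in each $P_t$. The feasible set is convex and bounded. For every $\alpha>0$, the function $G-\frac\alpha2\log\det P_u$ attains its minimum there, because it diverges when any $P_t$ approaches a singular matrix.

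Call a feasible sequence *thin* if $\operatorname{rank}(S_t-P_t)\le q$ for every $t$, so that its sensors are at most $q$-dimensional. Such restrictions on the signal dimension appear in the theory of rational inattention; see [14] for $q=1$ and [15] for multivariate problems.

**Lemma 2.** For every feasible $P$ there is a thin feasible $\tilde P$, starting from the same $S_s$, with $\tilde P_t\succeq P_t$ for all $t$. Consequently, $G-\frac\alpha2\log\det P_u$ has a thin minimizer for every $\alpha>0$.

*Proof.* See Appendix A. ∎

### B. The closed-form expression

Consider a time-invariant instance with data $A,W,D$ and $\Theta=I$. By [3, Theorem 1], the limit $R^{\rm SRD}(D)=\lim_nR^{\rm SRD}_{0,n}$ is the value of an SDP that does not involve $S_0$.

Suppose that $AA^{\mathsf T}+\frac pDW\succeq I$. Starting from $S_0\succeq\frac DpI$, water-filling gives $P_t=\frac DpI$ for all $t$. Its rate therefore tends to
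$$R^{\rm CF}(D)=\tfrac12\log\det\big(AA^{\mathsf T}+\tfrac pDW\big).\tag{7}$$
This is the formula [1, eq. (17)], which was shown in [3] to differ from $R^{\rm SRD}(D)$.

## IV. Main Results

We prove the following statements.

- (i) Dynamic reverse water-filling loses at most an explicit constant, and no design without preview guarantees a smaller one.
- (ii) For weakly correlated sources, the loss is of at most fourth order in the correlation.
- (iii) A preview of $\ell$ steps divides the effective state dimension by $\ell+1$.

### A. The counterexample in higher dimensions

Let $A=\operatorname{diag}(aI_{p-k},0_k)$, $W=\Theta=I_p$ and $D\le k$. Formula (7) applies and gives
$$R^{\rm CF}(D)=\tfrac{p-k}2\log\big(a^2+\tfrac pD\big)+\tfrac k2\log\tfrac pD.$$
For large $a$, we may instead assign distortion $1/a$ to each unstable coordinate and divide the rest equally among the others. The rate is then
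$$\tfrac{p-k}2\log(a^2+a)+\tfrac k2\log\frac{k}{D-(p-k)/a}.$$
The difference tends to $\frac k2\log\frac pk$ as $a\to\infty$.

The reason is that extra accuracy on a strongly unstable coordinate is almost free: its cost is recovered at the next step. Water-filling ignores this and spends distortion on such coordinates. We show next that, under mean-squared error, no other mechanism produces a larger loss.

### B. Exact loss and minimax optimality

For positive integers $p,q$, define
$$g(p,q)=\max_{k\in\{1,\dots,\min(p,q)\}}\ \frac k2\log\frac{\min\{p,\,k+q\}}{k},\tag{8}$$
and put $g(0,q)=0$.

**Theorem 1.** For all $n\ge0$ and $1\le q\le p$,
$$\sup_{\mathfrak M_n(p,q)}\big(R^{\rm WF}_{0,n}-R^{\rm SRD}_{0,n}\big)=\Delta_n(p,q,0)=\frac n{n+1}\,g(p,q).\tag{9}$$
The supremum is approached by time-invariant instances that do not depend on $n$. When $q=p$, they can be chosen with $\Theta=I$.

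*Proof.* See Appendix D. ∎

Two cases of (8) are
$$g(p,p)=\max_k\tfrac k2\log\tfrac pk\le\tfrac p{2e},\qquad g(p,q)=\tfrac q2\log2\quad\text{for }p\ge2q.$$
The loss is thus below $0.266$ bit per state dimension. It is also at most half a bit per unit of rank of the weight, however large the state is. The proof does not require the water-filling recursion to converge.

**Corollary 1.** For a time-invariant instance with $\Theta=I$ and $AA^{\mathsf T}+\frac pDW\succeq I$,
$$R^{\rm CF}(D)-g(p,p)\le R^{\rm SRD}(D)\le R^{\rm CF}(D).\tag{10}$$
The constant $g(p,p)$ is best possible for every $p$.

*Proof.* Take $S_0=\frac DpI$ and let $n\to\infty$ in Theorem 1. Section IV-A shows that the constant cannot be reduced. ∎

**Remark 1.** For $p=2$ and $k=1$, the sources in Section IV-A are those of the counterexample in [3]. At $D\le1$, that family approaches a loss of half a bit, the largest possible in two dimensions.

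### C. Dependence on the correlation

Water-filling is optimal for independent samples. To interpolate between that case and Theorem 1, let $\Sigma_t$ be the covariance of $\mathbf x_t$, and suppose that
$$A_t\Sigma_tA_t^{\mathsf T}\preceq\rho^2\,\Sigma_{t+1}\quad\text{for all }t.\tag{11}$$
This says that all canonical correlations between $\mathbf x_t$ and $\mathbf x_{t+1}$ are at most $\rho$.

**Theorem 2.** If (11) holds with $0\le\rho<1$, then $R^{\rm WF}_{0,n}-R^{\rm SRD}_{0,n}\le g_\rho(p)$, where
$$g_\rho(p)=\max_{\substack{k\in\{1,\dots,p\}\\0<z\le1}}\Big[\frac k2\log\frac{p-(p-k)z}k-\frac{p-k}2\log\Big(\rho^2+\frac{1-\rho^2}z\Big)\Big].\tag{12}$$
Some stationary instance with $\Theta=I$ satisfies (11) and has a loss that tends to $g_\rho(p)$ as $n\to\infty$. Moreover,
$$g_\rho(p)\le\tfrac p2\big(-\log(1-\rho^2)-\rho^2\big)=\tfrac p4\rho^4+O(p\rho^6)\qquad(\rho\to0).$$

*Proof.* See Appendix D. ∎

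### D. The value of preview

For real $x>0$, let $\bar g(x,q)$ be (8) with $p=x$ and with real $k\in(0,\min(x,q)]$. The function $k\log(1+q/k)$ is increasing, and $k\log(x/k)$ peaks at $k=x/e$. Hence the maximizer is $k^*=\min\{q,\max\{x/e,\,x-q\}\}$, and
$$\bar g(x,q)=\begin{cases}\dfrac x{2e}, & x\le\frac e{e-1}q,\\[2mm] \dfrac{x-q}2\log\dfrac x{x-q}, & \frac e{e-1}q\le x\le2q,\\[2mm] \dfrac q2\log2, & x\ge2q.\end{cases}\tag{13}$$
Note that $\bar g(cx,cq)=c\,\bar g(x,q)$ for $c>0$.

Put $L=\ell+1$ and divide time into consecutive blocks of length $L$, the last possibly shorter. On each block $[s,u]$ with $u<n$, the *block design* uses a thin minimizer of
$$C_{s,u}(P)+\frac{1-\alpha}2\log\det P_u,\qquad \alpha=\min\Big\{\frac12,\ \max\Big\{\frac1e,\ 1-\frac{Lq}p\Big\}\Big\}.\tag{14}$$
On the last block it minimizes $C_{s,n}$. By (6), these are convex problems, and they require only preview $\ell$. Information held at the end of a block may or may not be useful later. The terminal term in (14) credits the fraction $1-\alpha$ of its cost.

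**Theorem 3.** Let $1\le q\le p$ and $L=\ell+1$. On every instance in $\mathfrak M_n(p,q)$, the rate of the block design is at most $R^{\rm SRD}_{0,n}+\bar g(p/L,q)$. Moreover,
$$\max_{p_0+\dots+p_{\ell}\le p}\frac1L\sum_{i=0}^{\ell}g(p_i,q)\le\liminf_{n\to\infty}\Delta_n(p,q,\ell)\le\limsup_{n\to\infty}\Delta_n(p,q,\ell)\le\bar g\Big(\frac pL,q\Big),\tag{15}$$
where the $p_i$ are nonnegative integers. The outer bounds compare as follows.

- (a) They are equal if $p\ge2qL$, or if $L$ divides $p$ and $p/L\ge eq/(e-1)$.
- (b) Their ratio is at least $(e\log2)/2>0.94$ whenever $p$ is even.
- (c) Their ratio tends to one as $q\to\infty$, uniformly in $p\ge q$ and in $\ell$.

*Proof.* See Appendix D. ∎

**Remark 2.** For $q=p$, the design uses $\alpha=1/e$, and the long-run minimax loss lies between $g(p,p)/L$ and $p/(2eL)$. For $p\ge2q$ there is a sharp threshold. As long as $L\le p/(2q)$, preview does not reduce the long-run minimax loss, and plain water-filling remains minimax optimal. For every larger $L$, the block design has a strictly smaller worst-case long-run loss.

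## V. Conclusions

Dynamic reverse water-filling does not compute the SRD function, but it solves a neighboring problem exactly: it minimizes the worst-case excess rate when the model is revealed one step at a time. Its long-run worst-case loss is $g(p,q)$, and in two dimensions the counterexample family of [3] is extremal. With preview, we determined the minimax loss exactly in the range of Theorem 3(a), and asymptotically as the rank grows. We have not determined it for those finite parameters at which the two bounds in (15) differ.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By the independence assumption, $\mathbb E\operatorname{Cov}(\mathbf x_{t+1}|\mathbf y^t)=S_{t+1}$. Conditioning also on $\mathbf y_{t+1}$ gives $P_{t+1}\preceq S_{t+1}$. Likewise $P_0\preceq S_0$.

The chain rule, applied backward in time, gives
$$h(\mathbf x^n|\mathbf y^n)\le h(\mathbf x_n|\mathbf y^n)+\sum_{t<n}h(\mathbf x_t|\mathbf x_{t+1},\mathbf y^t).$$
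Let $\tilde{\mathbf x}_t=\mathbf x_t-\mathbb E(\mathbf x_t|\mathbf y^t)$. The pair $(\mathbf x_{t+1},\mathbf y^t)$ determines $A_t\tilde{\mathbf x}_t+\mathbf w_t$. Linear estimation of $\tilde{\mathbf x}_t$ from this vector leaves the error covariance $P_t-P_tA_t^{\mathsf T}S_{t+1}^{-1}A_tP_t$, whose determinant is $\det P_t\det W_t/\det S_{t+1}$. Apply the Gaussian maximum-entropy bound to each term, and subtract the sum from $h(\mathbf x^n)=h(\mathbf x_0)+\sum_th(\mathbf w_t)$. This proves (a).

For (b), the Kalman filter equations give the covariances. They also give $I(\mathbf x^n;\mathbf z^n)=\sum_tI(\mathbf x_t;\mathbf z_t|\mathbf z^{t-1})=C_{0,n}(P)$. Data processing and (a) show that $I(\mathbf x^n;\mathbf y^n)$ has the same value. ∎

*Proof of Lemma 2.* Suppose inductively that $\tilde S_t\succeq S_t$, and put $E=\tilde S_t-P_t\succeq0$. Let $\Pi$ be the orthogonal projector onto the range of $E^{1/2}\Theta_tE^{1/2}$, so that $\operatorname{rank}\Pi\le q$. Define
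$$\tilde P_t=\tilde S_t-E^{1/2}\Pi E^{1/2}.$$
Then $P_t\preceq\tilde P_t\preceq\tilde S_t$. Since $\operatorname{tr}(\Theta_tE^{1/2}\Pi E^{1/2})=\operatorname{tr}(\Theta_tE)$, the distortion is unchanged. Finally $\tilde S_{t+1}\succeq S_{t+1}$, which continues the induction. The last assertion holds because the objective is nonincreasing in each $P_t$. ∎

## Appendix B: The Loss on One Block

Let $V_s(S)$ be the least value of $C_{s,n}$ over feasible sequences with $S_s=S$. For $u<n$, put $U_u(P)=V_{u+1}(A_uPA_u^{\mathsf T}+W_u)$. The next lemma bounds the future advantage of one error covariance over another.

**Lemma 3.** Let $P,P'\succ0$, and let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $P^{-1}P'$. Let $\rho\in[0,1]$ satisfy
$$A_uPA_u^{\mathsf T}\preceq\rho^2(A_uPA_u^{\mathsf T}+W_u),\tag{16}$$
as $\rho=1$ always does. Then
$$U_u(P)-U_u(P')\le-\frac12\sum_{i=1}^p\log\big(1-\rho^2(1-\lambda_i)^+\big).$$

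*Proof.* We use two monotonicity properties of $V=V_{u+1}$.

First, $V(S)-\frac12\log\det S$ is nonincreasing in $S$. Indeed, enlarging $S$ enlarges the feasible set, and by (6) the cost depends on $S$ only through $\frac12\log\det S$.

Second, $V(S)$ is nondecreasing in $S$. Let $S\preceq\bar S$, let $(\bar P_t)$ be feasible from $\bar S$, and put $J_t=\bar P_t^{-1}-\bar S_t^{-1}\succeq0$. Starting from $S$, define $P_t=(S_t^{-1}+J_t)^{-1}$. By induction, $S_t\preceq\bar S_t$ and $P_t\preceq\bar P_t$. So $(P_t)$ is feasible, and each stage cost $\frac12\log\det(I+J_t^{1/2}S_tJ_t^{1/2})$ is at most the corresponding cost of $(\bar P_t)$.

Now write $P=XX^{\mathsf T}$ and $P'=X\operatorname{diag}(\lambda_i)X^{\mathsf T}$. Put $M=\operatorname{diag}((1-\lambda_i)^+)$ and $P''=X(I-M)X^{\mathsf T}$. Then $0\prec P''\preceq P$ and $P''\preceq P'$. Let $S,S',S''$ be the prediction covariances that follow $P,P',P''$. The two properties give
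$$V(S')\ge V(S'')\ge V(S)+\tfrac12\log\frac{\det S''}{\det S}.$$
By (16), the matrix $H=S^{-1/2}A_uX$ has norm at most $\rho$. Therefore
$$\frac{\det S''}{\det S}=\det(I-HMH^{\mathsf T})=\det(I-M^{1/2}H^{\mathsf T}HM^{1/2})\ge\det(I-\rho^2M).\qquad∎$$

Define
$$\phi_\rho(\lambda)=\log\lambda-\log\big(1-\rho^2(1-\lambda)^+\big),\qquad\text{so that }\ \phi_1(\lambda)=(\log\lambda)^+.$$
The *loss* of a sequence $P$ on a block $[s,u]$ is
$$\delta=C_{s,u}(P)+U_u(P_u)-V_s(S_s),$$
with the convention $U_n=0$. As usual in dynamic programming, these losses telescope over any partition of time into blocks:
$$C_{0,n}(P)-(n+1)R^{\rm SRD}_{0,n}=\sum_{\text{blocks}}\delta.\tag{17}$$

**Lemma 4.** Let $[s,u]$ be a block of length $L$ with $u<n$, and let $\alpha>0$. Let $P$ be a thin minimizer of $G-\frac\alpha2\log\det P_u$, and suppose that $P_u$ satisfies (16). Then there are $\gamma\in\mathbb R$ and $\lambda_1,\dots,\lambda_p>0$ such that
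$$2\delta\le\gamma+\sum_i\phi_\rho(\lambda_i),\qquad \gamma\le-\alpha\sum_i(\lambda_i-1).\tag{18}$$
At most $Lq$ of the $\lambda_i$ exceed one, and at most $Lq$ are below one. If $L=1$, then $\gamma=0$.

*Proof.* Let $P'$ consist of the first $L$ terms of a thin minimizer of $C_{s,n}$ that starts from the same $S_s$. Then $V_s(S_s)=C_{s,u}(P')+U_u(P'_u)$.

Let $\lambda_i$ be the eigenvalues of $P_u^{-1}P'_u$, and put $\gamma=2G(P)-2G(P')$. For $L=1$, the function $G$ is constant, so $\gamma=0$. By (6),
$$2\delta=\gamma+\sum_i\log\lambda_i+2U_u(P_u)-2U_u(P'_u).$$
Lemma 3 now gives the first inequality in (18).

The derivative of the minimized objective at $P$ in the direction $P'-P$ is nonnegative. Together with the convexity of $G$, this gives
$$G(P')-G(P)\ge\tfrac\alpha2\operatorname{tr}\big(P_u^{-1}(P'_u-P_u)\big),$$
which is the second inequality.

Finally, $P_t-P'_t\preceq(S_t-S'_t)+(S'_t-P'_t)$, and the last term has rank at most $q$. Hence
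$$n_+(P_t-P'_t)\le n_+(S_t-S'_t)+q.$$
Also $S_s=S'_s$, and $S_{t+1}-S'_{t+1}=A_t(P_t-P'_t)A_t^{\mathsf T}$ has at most $n_+(P_t-P'_t)$ positive eigenvalues. By induction, $n_+(P_u-P'_u)\le Lq$. Since $P$ is thin as well, the same argument gives $n_+(P'_u-P_u)\le Lq$. These two numbers count the $\lambda_i$ below one and above one, respectively. ∎

## Appendix C: A Converse for All Designs

We first show that every admissible error covariance is costly under some choice of the next transition matrix.

**Lemma 5.** Let $1\le k\le q\le d\le k+q$ be integers, let $\Theta=\operatorname{diag}(I_q,0_{d-q})$, and let $\epsilon>0$. There are $\sigma\ge1$ and $b>0$ such that the following holds with $W=\operatorname{diag}(\sigma I_q,I_{d-q})$. For every $P\succ0$ with
$$\operatorname{tr}(\Theta P)\le q,\qquad P^{-1}\succeq I-\Theta,\tag{19}$$
there are $d\times d$ matrices $B$ and $P^\circ$ satisfying
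$$\Theta B=B,\qquad \|B\|\le b,\qquad 0\prec P^\circ\preceq W,\qquad \operatorname{tr}(\Theta P^\circ)\le q,$$
and
$$\frac12\log\frac{\det(P^{-1}+B^{\mathsf T}W^{-1}B)}{\det((P^\circ)^{-1}+B^{\mathsf T}W^{-1}B)}\ge\frac k2\log\frac dk-\epsilon.\tag{20}$$

*Proof.* Put $j=d-q\le k$, $\beta=k/d$ and $K=P^{-1}$. An orthogonal change of the first $q$ coordinates preserves $\Theta$ and $W$. We may therefore assume that the leading $q\times q$ block of $P$ is $\operatorname{diag}(z_1,\dots,z_q)$, with the $z_i$ in any order we wish. Their mean is at most one.

*Step 1: the kernel of $B$.* Let $v_1,\dots,v_d$ be the standard basis. For signs $\chi_1,\dots,\chi_j$, let $F$ be the $d\times k$ matrix with orthonormal columns
$$\sqrt{1-\beta}\,v_i+\chi_i\sqrt\beta\,v_{q+i}\quad(1\le i\le j),\qquad v_i\quad(j<i\le k).$$
We claim that some order and some signs give
$$\det(F^{\mathsf T}KF)\ge1.\tag{21}$$

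The block inversion formula gives $K\succeq\operatorname{diag}(z_1^{-1},\dots,z_q^{-1},0_j)$, and (19) gives $K\succeq\operatorname{diag}(0_q,I_j)$. Consider a principal submatrix $K[\mathcal I]$. By the second inequality, the Schur complement of its block with indices at most $q$ dominates the identity. By the first inequality,
$$\det K[\mathcal I]\ge\prod_{i\in\mathcal I,\ i\le q}z_i^{-1}.$$

The $k\times k$ minors of $F$ vanish except on the row sets
$$\mathcal I_{\mathcal J}=(\{1,\dots,k\}\setminus\mathcal J)\cup(q+\mathcal J),\qquad \mathcal J\subseteq\{1,\dots,j\}.$$
The minor on $\mathcal I_{\mathcal J}$ depends on the signs through the factor $\prod_{i\in\mathcal J}\chi_i$. Averaging the Cauchy-Binet expansion over independent uniform signs therefore removes all cross terms:
$$\begin{aligned}\mathbb E_\chi\det(F^{\mathsf T}KF)&=\sum_{\mathcal J}\beta^{|\mathcal J|}(1-\beta)^{j-|\mathcal J|}\det K[\mathcal I_{\mathcal J}]\\&\ge\prod_{i\le j}\Big(\beta+\frac{1-\beta}{z_i}\Big)\prod_{j<i\le k}\frac1{z_i}.\end{aligned}$$
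The functions $\log(\beta+(1-\beta)/z)$ and $-\log z$ are convex, nonincreasing, and zero at $z=1$. By Jensen's inequality, the logarithm of the last product has a nonnegative average over all orders of $z_1,\dots,z_q$. This proves (21).

*Step 2: the matrices $B$ and $P^\circ$.* Fix $\eta\in(0,1/2)$, and put
$$\sigma=d+d^2/\eta,\qquad b=\sqrt\sigma/\eta,\qquad \Pi=I-FF^{\mathsf T}.$$
Since $\operatorname{rank}\Pi=d-k\le q$, there is a matrix $B$ with $\Theta B=B$ and $B^{\mathsf T}B=b^2\Pi$. Then $B^{\mathsf T}W^{-1}B=\eta^{-2}\Pi$. Define
$$P^\circ=(1-2\eta)\beta^{-1}FF^{\mathsf T}+\eta\Pi.$$
We have $\operatorname{tr}(\Theta FF^{\mathsf T})=k-j\beta=\beta q$, so $\operatorname{tr}(\Theta P^\circ)\le q$. The trailing $j\times j$ block of $FF^{\mathsf T}$ is $\beta I_j$, so that of $P^\circ$ is at most $(1-\eta)I_j$. Since $\|P^\circ\|\le d$, a Schur complement and the choice of $\sigma$ give $P^\circ\preceq W$.

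By (21) and another Schur complement, $\det(K+\eta^{-2}\Pi)\ge\eta^{-2(d-k)}$. On the other hand,
$$\det\big((P^\circ)^{-1}+\eta^{-2}\Pi\big)=\Big(\frac\beta{1-2\eta}\Big)^k(\eta^{-2}+\eta^{-1})^{d-k}.$$
The ratio is at least $(d/k)^k(1-2\eta)^k(1+\eta)^{-(d-k)}$. This gives (20) once $\eta$ is small enough, independently of $P$. ∎

To defeat preview, we run $\ell+1$ such systems in rotation and delay each choice of $B$ by $\ell$ steps.

**Lemma 6.** Let $L=\ell+1$, $n\ge\ell$, and $p_0+\dots+p_\ell\le p$. Then
$$(n+1)\Delta_n(p,q,\ell)\ge\sum_{i=0}^{\ell}\Big\lfloor\frac{n-i}L\Big\rfloor g(p_i,q).\tag{22}$$

*Proof.* Fix a design with preview $\ell$, and fix $\epsilon>0$.

*The instance.* For each $i$ with $p_i\ge1$, put $q_i=\min(p_i,q)$. Let $k_i$ attain $g(p_i,q)=g(p_i,q_i)$, and put $d_i=\min(p_i,k_i+q_i)$. The source consists of independent subsystems of dimensions $d_i$. Any remaining coordinates are i.i.d. standard Gaussian and have zero weight.

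We describe subsystem $i$, using the $\Theta,W,b$ of Lemma 5 for $(k_i,q_i,d_i)$. It is *active* at the times
$$t_r=i+rL,\qquad 0\le r\le N=\lfloor(n-i)/L\rfloor.$$
At these times, the weight is $\Theta$ on this subsystem and zero elsewhere, and $D_{t_r}=q_i$. If $p_i=0$, we use the weight zero and $D_{t_r}=1$.

Up to time $t_0$, the subsystem is i.i.d. $\mathcal N(0,W)$. After each active time $t_r$, and as far as the horizon permits, it evolves as follows.

- The transitions with indices $t_r,\dots,t_r+\ell-1$ have matrix $I$ and noise covariance $\tau I$, where $\tau=1/(Lb^2)$.
- The transition with index $t_r+\ell$ has a matrix $B_r$, chosen below, and noise covariance $W-\ell\tau B_rB_r^{\mathsf T}$. This covariance is positive definite because $\|B_r\|\le b$ and $W\succeq I$.

The state $\boldsymbol\xi_r$ of the subsystem at time $t_r$ then satisfies
$$\boldsymbol\xi_{r+1}=B_r\boldsymbol\xi_r+\boldsymbol\omega_r,\qquad \boldsymbol\xi_0\sim\mathcal N(0,W),\quad\boldsymbol\omega_r\sim\mathcal N(0,W),$$
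with $\boldsymbol\omega_r$ independent of $(\boldsymbol\xi^r,\mathbf y^{t_r})$.

*The choice of $B_r$.* Put $P_r=\mathbb E\operatorname{Cov}(\boldsymbol\xi_r|\mathbf y^{t_r})$. The initial covariance, weights and distortion levels are fixed in advance. So this deterministic matrix depends only on the transitions with index less than $t_r+\ell$. We may therefore define the transitions in chronological order, choosing $B_r$ as a function of $P_r$.

If some $P_r$ is singular, the design has infinite rate however the instance is completed, and we are done. Otherwise, the distortion constraint gives $\operatorname{tr}(\Theta P_r)\le q_i$. Lemma 1(a) gives $P_r\preceq S_r$, where $S_0=W$ and $S_r=B_{r-1}P_{r-1}B_{r-1}^{\mathsf T}+W$. Since $\Theta B_{r-1}=B_{r-1}$, the matrix $S_r$ is block diagonal with trailing block $I_{d_i-q_i}$. Hence $P_r^{-1}\succeq S_r^{-1}\succeq I-\Theta$, and (19) holds. Take $B_r$ and $P_r^\circ$ from Lemma 5.

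*The loss.* The sequence $P^\circ=(P_0^\circ,\dots,P_{N-1}^\circ,I)$ is feasible for $\boldsymbol\xi$, because each term is at most $W$ and meets the distortion constraint. Also $\operatorname{tr}P_N\le d_i$, so $\det P_N\le1$. By (6) and (20),
$$C_{0,N}(P)-C_{0,N}(P^\circ)\ge N\big(g(p_i,q)-\epsilon\big).$$
Since the subsystems are independent, $I(\mathbf x^n;\mathbf y^n)$ is at least the sum over subsystems of $I(\boldsymbol\xi^N;\mathbf y^n)$. By Lemma 1(a), it is thus at least the sum of the costs $C_{0,N}(P)$.

On the other hand, apply to each subsystem, at its active times, the sensor and filter of Lemma 1(b) for $P^\circ$. This is causal and meets all the constraints. So $(n+1)R^{\rm SRD}_{0,n}$ is at most the sum of the costs $C_{0,N}(P^\circ)$. Subtracting and letting $\epsilon\to0$ proves (22). ∎

## Appendix D: Proofs of Theorems 1–3

*Proof of Theorem 1.* Use blocks of length one. The water-filling matrix is the unique minimizer in Lemma 4, and so it is thin by Lemma 2. For each step $t<n$, Lemma 4 with $\rho=1$ gives
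$$2\delta\le\sum_i(\log\lambda_i)^+,\qquad \sum_i(\lambda_i-1)\le0.$$
Suppose that $k$ of the $\lambda_i$ exceed one and $m$ are below one. Then $k,m\le q$ and $k+m\le p$, so
$$\sum_{\lambda_i>1}\lambda_i\le k+\sum_{\lambda_i<1}(1-\lambda_i)\le k+m\le\min\{p,k+q\}.$$
If $k=0$, then $\delta\le0$. Otherwise, concavity of the logarithm gives $\delta\le g(p,q)$. The step $t=n$ has zero loss. By (17), $R^{\rm WF}_{0,n}-R^{\rm SRD}_{0,n}\le\frac n{n+1}g(p,q)$.

Water-filling has preview $0$, so its worst-case loss is at least $\Delta_n(p,q,0)$. Lemma 6 with $\ell=0$ and $p_0=p$ gives $\Delta_n(p,q,0)\ge\frac n{n+1}g(p,q)$. This proves (9).

Finally, apply the construction of Lemma 6 to water-filling itself. The weight is $\operatorname{diag}(I_q,0_{p-q})$ and $D_t=q$. Each $S_t$ dominates $I$ and has trailing block $I_{p-q}$. Thus $I$ is feasible and every feasible matrix has trace at most $p$, which forces $P_t=I$. The same $B$ can then be used at every step, so the instance is time-invariant and does not depend on $n$. For $q=p$, its weight is $I$. ∎

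*Proof of Theorem 2.* Condition (11) reads $(1-\rho^2)A_t\Sigma_tA_t^{\mathsf T}\preceq\rho^2W_t$. Since $P_t\preceq\Sigma_t$, it implies (16) for $P_t$. Lemma 4 gives $2\delta\le\sum_i\phi_\rho(\lambda_i)$, with $\sum_i\lambda_i\le p$.

On $(0,1]$, the function $\phi_\rho(\lambda)=-\log(\rho^2+(1-\rho^2)/\lambda)$ is concave and nonpositive. On $[1,\infty)$, it equals $\log\lambda$. If no $\lambda_i$ exceeds one, then $\delta\le0\le g_\rho(p)$. Otherwise, let $k$ of them exceed one, and let $z$ be the mean of the others. Jensen's inequality within each group bounds $\delta$ by the bracket in (12). Summing with (17) proves the upper bound.

For attainment, let $(k,z)$ maximize (12). Take $\Theta=I$, $D=p$, and
$$A=\operatorname{diag}(0_k,\rho I),\qquad W=\operatorname{diag}\big(pI_k,(1-\rho^2)I\big),\qquad S_0=\operatorname{diag}(pI_k,I).$$
This source is stationary and satisfies (11). Water-filling gives $P_t=I$. The constant sequence $\operatorname{diag}\big(\frac{p-(p-k)z}kI_k,\ zI\big)$ is feasible, and its stage cost is smaller by $g_\rho(p)$ at every $t\ge1$. So the loss tends to $g_\rho(p)$.

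For the last assertion, observe that
$$\phi_\rho(\lambda)\le(1-\rho^2)(\lambda-1)-\log(1-\rho^2)-\rho^2\qquad(\lambda>0).$$
On $(0,1]$, this follows from the tangent at $1$ and from $-\log(1-\rho^2)\ge\rho^2$. On $[1,\infty)$, the right side is a tangent to $\log\lambda$. Twice the bracket in (12) is a sum of $p$ values of $\phi_\rho$ whose arguments add up to $p$. Summing the inequality over these arguments completes the proof. ∎

*Proof of Theorem 3.* The lower bound in (15) follows from Lemma 6.

For the upper bound, put $Q=Lq$. By (6), the objective (14) equals $G-\frac\alpha2\log\det P_u$. On each block with $u<n$, Lemma 4 with $\rho=1$ gives
$$2\delta\le\sum_i\big[(\log\lambda_i)^+-\alpha(\lambda_i-1)\big].$$
A term with $\lambda_i>1$ is at most $a=\alpha-1-\log\alpha$, and a term with $\lambda_i<1$ is at most $\alpha$. Since $\alpha\ge1/e$, we have $0\le a\le\alpha$. Thus
$$2\delta\le ka+m\alpha,\qquad\text{where } k,m\le Q\ \text{ and }\ k+m\le p.$$
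There are three cases.

- If $p\le eQ/(e-1)$, then $a=\alpha=1/e$, and $2\delta\le p/e$.
- If $eQ/(e-1)\le p\le2Q$, then $\alpha=1-Q/p$, and $2\delta\le pa+Q(\alpha-a)=(p-Q)\log\frac p{p-Q}$.
- If $p\ge2Q$, then $\alpha=1/2$, and $2\delta\le Q(a+\alpha)=Q\log2$.

In each case $\delta\le\bar g(p,Q)=L\,\bar g(p/L,q)$. There are $\lfloor n/L\rfloor$ such blocks, and the last block has zero loss. So (17) gives the claimed guarantee and the upper bound in (15).

It remains to compare the two bounds.

(a) If $p\ge2qL$, take every $p_i=2q$. In the other case, take every $p_i=p/L$; the maximizer $k^*$ in (13) is then an integer.

(b) Take $p_i=2m_i$, with integers $0\le m_i\le q$ whose sum is $\min\{p/2,Lq\}$. Since $g(2m_i,q)\ge\frac{m_i}2\log2$, the lower bound is at least $\min\{\frac{p\log2}{4L},\frac q2\log2\}$. The upper bound is at most $\min\{\frac p{2eL},\frac q2\log2\}$.

(c) Put $m=\min\{L,\lceil p/q\rceil\}$ and $x=p/m$, so that $x\ge q/2$. Take $m$ of the $p_i$ equal to $\lfloor x\rfloor$ and the others zero. Either $m=L$ or $mq\ge p$, and in both cases (13) gives $m\,\bar g(x,q)=L\,\bar g(p/L,q)$. The ratio of the bounds is therefore at least $g(\lfloor x\rfloor,q)/\bar g(x,q)$.

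The maximizer for $\bar g(x,q)$ satisfies $k^*\ge q/(2e)$, and $d^*=\min\{x,k^*+q\}$ satisfies $d^*\ge2k^*$. For large $q$, choosing $k=\lfloor k^*\rfloor$ in (8) gives
$$\frac{g(\lfloor x\rfloor,q)}{\bar g(x,q)}\ge\frac{k^*-1}{k^*}\cdot\frac{\log((d^*-1)/k^*)}{\log(d^*/k^*)}.$$
The right side tends to one as $q\to\infty$, uniformly in $p$ and $\ell$. ∎
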